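# A Finite-Sample Oracle Delay Bound for Online Location–Scale Change Detection under History-Adaptive Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Naji's bounded-score monitor has a sufficient detection window for location–scale changes under dynamic Huber contamination. That window can be far longer than necessary, and it can be infinite for detectable changes. This paper constructs one monitor for real-valued data and compares it, in finite samples, with the smallest delay $d^*$ of any valid detector, including one designed for the true pre- and post-change laws. The contamination may depend on the past, and its envelope $0<\varepsilon<1/2$ is known. The false-alarm probability is at most $\alpha$, without symmetry or moment conditions.

The comparison holds at confidence $1-\alpha\ge0.95$ when the inlier likelihood ratio has a bounded number of monotone pieces. This covers every location–scale change of a normal, Student, Cauchy, gamma, uniform, Laplace or logistic law. With a known baseline, the delay is at most a constant times $d^*$ whenever $d^*\le\sqrt{\tau/\alpha}$, where $\tau$ is the change time. With unknown baseline parameters, or an entirely unknown baseline law, the factor is $O\{1+\log(d^*/\varepsilon)/\log(1/\alpha)\}$, provided the monitor is given a pre-change period longer by a logarithmic factor. The constants do not deteriorate at the detectability boundary. For known and for entirely unknown baselines, an example with unimodal likelihood ratios shows that the order of the general factors cannot be improved.

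**Keywords:** online change-point detection; Huber contamination; location–scale model; shape-constrained scores; false-alarm control; detection delay.

## 1. Introduction

A robust online detector must ignore contamination and still react quickly when the inlier law changes. Naji [1] addresses this for joint location–scale changes with two bounded score channels. Theorems 1 and 2 of [1] control false alarms. Theorem 3 guarantees detection within a window of order $\eta^{-2}\log(\tau/\alpha)$. Here $\eta=[(1-\varepsilon)q-2\varepsilon]_+$, and $q$ is the clean post-change mean of one score. The results assume independent observations and a symmetric, calibrated inlier law, and the estimated-baseline result takes the estimation error as an input.

### 1.1 Research gap

The quantity $\eta$ describes the chosen scores and does not show how quickly a given change could be detected. Tang et al. [4] obtain minimax delay rates under dynamic contamination for changes in mean. Their univariate procedure needs the tail class and $\varepsilon<0.09$, and it matches their lower bounds up to a factor $\log\tau$. Recent detectors for unknown laws [8], [9] are optimal for each fixed change, but only asymptotically and without contamination. None of these results gives a finite-sample comparison with the best robust detector for the change that actually occurs.

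**Table 1.** Closest results.

| Work | Change | Contamination | Delay guarantee |
|---|---|---|---|
| Naji [1] | Location and scale | Independent | Upper bound only |
| Unnikrishnan et al. [5] | Both nominal laws known | Independent | Minimax for that pair |
| Tang et al. [4] | Mean | Independent | Minimax over a tail class, up to $\log\tau$ |
| [8], [9] | Unknown laws | None | First-order optimal for a fixed pair |
| This paper | Unknown laws with piecewise monotone likelihood ratio | History-adaptive | Explicit finite-sample factor of the optimum for each pair |

### 1.2 Contributions

1. Theorem 1 controls false alarms under history-adaptive contamination, with no allowance for baseline estimation error.
2. Theorem 2 converts the sample size of any robust fixed-sample test into a detection window, when the likelihood ratio is piecewise monotone.
3. Theorem 3, the main result, bounds the delay by an explicit multiple of the oracle delay under the same assumption. For unknown baselines it uses a logarithmically longer pre-change period.
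4. Theorem 4 shows that the multiple has the right order in the worst case, for known and for unrestricted baselines.

# Materials and Method

## 2. Review of Related Literature

### 2.1 Robust testing

Huber [2] showed that a clipped likelihood ratio is minimax between two contamination neighbourhoods. His least favourable pair is used throughout. Saha and Ramdas [6] extended such tests to sequentially adaptive contamination. In [7] they obtain asymptotic instance optimality for a total variation ball on a finite alphabet. Lemma 4 below is a two-sample analogue of these clipping constructions.

### 2.2 Online and robust change-point detection

The dynamic contamination model is due to Li and Yu [3]. In [4] the inlier law may also vary within a tail class, so that model and the present one are not nested. Stopping when no single baseline explains all the data is the principle of [10] and [8]. The disjoint-window argument in Theorem 3 follows Lai [17].

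### 2.3 Shape-constrained scores

Acharya et al. [11] test uniformity against monotone alternatives within a factor $\sqrt{\log n}$ of an informed tester, without contamination. Lemma 3 uses the Sparre Andersen–Spitzer decomposition of a convex minorant [12], which Groeneboom and Pyke [13] applied to empirical distribution functions. Proposition 3 combines geometric blocks, as in Birgé [14], with dyadic rounding of likelihood ratios, as in [15]. Skewed affinities for unequal error probabilities appear in [16].

## 3. Model and Problem Formulation

Fix $0<\varepsilon<1/2$. For a law $F$ on $\mathbb R$ and a bounded function $v$, put

$$\mathcal N(F)=\{Q:Q\ge(1-\varepsilon)F\},\qquad Fv=\int v\,dF,\qquad \overline Fv=(1-\varepsilon)Fv+\varepsilon\sup v .$$

The conditional law of $X_t$ given the past is an arbitrary member of $\mathcal N(F_{(t)})$, where $F_{(t)}$ is the inlier law. The contamination is called *independent* if the $X_t$ are independent, as in [1]. Total variation distance is written TV. The letters $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

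### 3.1 Hypotheses

Under $H_0$, $F_{(t)}=F$ for all $t$, with $F$ in a given family $\mathcal F$. Under $H_1$, $F_{(t)}=F_0\in\mathcal F$ for $t\le\tau$ and $F_{(t)}=F_1$ afterwards. Both $\tau\ge1$ and $F_1$ are unknown. Three baseline models are treated.

- **(K) Known baseline.** $\mathcal F=\{F_0\}$.
- **(P) Unknown parameters.** $\mathcal F$ is the location–scale family of a known law $G$ with a density.
- **(U) Unrestricted baseline.** $\mathcal F$ contains every law on $\mathbb R$.

### 3.2 Shape assumption

A function has *order $k$* if $\mathbb R$ splits into at most $k$ intervals on each of which it is monotone. A pair $(F_0,F_1)$ has order $k$ if $dF_1/d(F_0+F_1)$ has a $[0,1]$-valued version of order $k$.

**Assumption A.** The level satisfies $\alpha\le0.05$. In (K) and (U), $(F_0,F_1)$ has order $k$. In (P), $F_1\in\mathcal F$ and every pair from $\mathcal F$ has order $k$.

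The monitor is not told $k$.

### 3.3 The oracle delay

Let $d^*(\tau)$ be the least $d$ for which some possibly randomized stopping time $T$ satisfies

$$P(T<\infty)\le\alpha\ \text{ under }H_0,\qquad P(T\le\tau'+d)\ge1-\alpha\ \text{ for every change time }\tau'\in[\tau,2\tau].\tag{1}$$

This competitor may depend on $F_0$, $F_1$ and $\tau$. It must satisfy (1) only under independent contamination.

For the monitor $\hat t$ below, $\hat d(\tau)$ is the least $d$ for which the second condition in (1) holds under all history-adaptive contamination.

# Results and Discussion

## 4. Proposed Shape-Adaptive Robust Monitor

### 4.1 Score statistic

For a window $I$ and a candidate baseline $F$, define

$$\Lambda_{k,N}(I,F)=\sup_v\sum_{i\in I}\{\log v(X_i)+1-\overline Fv\},\tag{2}$$

where $v$ ranges over functions $\mathbb R\to(0,N]$ of order $k$.

### 4.2 Allocation of the false-alarm budget

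Each starting time $s\ge0$ receives a weight $w_s$, which is large when the stream has just done something for the first time.

Let $g=2^j$ with $j\ge1$. The values $X_1,\dots,X_g$ and the open intervals of their complement form at most $2g+1$ *cells*. Put $E_g=\{0\}\cup\{\pm2^l:|l|\le j\}$.

Let $J$ be an interval made of cells. A *staircase* on $J$ is a monotone map $J\to E_g$ that can jump only at those of $X_1,\dots,X_g$ whose rank in $J$, counted from one chosen end, is a power of two. A *$(g,k)$-sketch* is a function on $\mathbb R$ made of at most $8k$ staircases.

A *watch* consists of a $(g,k)$-sketch $\chi$, a length $n\le g$ and an integer $z$ with $|z|\le g^2$. It fires once, at the first $s\ge g+n$ with $\sum_{i=s-n+1}^s\chi(X_i)\ge z$. Its weight is $g^{-140k}$. Let $w_s$ be the maximum of $1/\{2(s+1)(s+2)\}$ and the weights of the watches that fire at $s$.

A staircase maps at most $2j+3$ pieces monotonically into $4j+3$ levels. A given interval therefore carries at most $4\cdot2^{6j+5}=128g^6$ staircases. There are at most $\{128g^6(2g+1)\}^{8k}\le g^{128k}$ sketches, and at most $g^{133k}$ watches, for each $(g,k)$. Hence $w_s$ depends only on $X_1,\dots,X_s$, and on every sample path

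$$\sum_{s\ge0}w_s\le\frac12+\sum_{g,k}g^{-7k}\le1.\tag{3}$$

### 4.3 Stopping rule

**Algorithm 1.**

1. Input $\varepsilon$, $\alpha$ and $\mathcal F$.
2. At time $t$, delete every $F\in\mathcal F$ for which
$$\Lambda_{k,N}((s,t],F)>2\log\frac1{\alpha w_s}+24k\log(eN)\tag{4}$$
for some integers $0\le s<t$, $k\ge1$ and $N\ge\max(t-s,2)$.
3. Stop at the first time $\hat t$ at which no candidate remains.

The supremum in (2) can be restricted to countably many step functions, with breaks at observations, atoms of $F$ or rationals. Thus $\{\hat t\le t\}$ is Borel in (K) and universally measurable in (P). In (U) it depends only on the ranks.

## 5. Theoretical Properties

### 5.1 Bounded contamination bias

**Lemma 1 (coupling).** On an enlarged probability space there are a filtration $\mathcal G_t\supseteq\sigma(X_1,\dots,X_t)$ and adapted variables $W_t\in\{X_t,*\}$ such that $W_t$ is independent of $\mathcal G_{t-1}$ and has law $(1-\varepsilon)F_{(t)}+\varepsilon\delta_*$. In particular, $E[v(X_t)\mid\mathcal G_{t-1}]\le\overline F_{(t)}v$.

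*Proof.* Let $Q_t$ be the conditional law of $X_t$. Using a fresh uniform variable, set $W_t=X_t$ with probability $(1-\varepsilon)(dF_{(t)}/dQ_t)(X_t)\le1$, and set $W_t=*$ otherwise. The conditional law of $W_t$ is then the stated one, whatever the past. ∎

### 5.2 The order of a location–scale change

**Lemma 2.** Let $G$ have a density $f$ that is positive exactly on an open interval. Suppose that there $f'/f=p_1/p_2$, for polynomials of degrees at most one and two, with $p_2$ nonvanishing. Then any two location–scale versions of $G$ form a pair of order 6. The same holds for the Laplace and logistic laws.

The hypothesis describes the Pearson system, which contains the normal, Student, Cauchy, gamma, beta and uniform laws.

*Proof.* If the supports are disjoint, the order is 1. Otherwise, on their overlap the derivative of the log likelihood ratio is a polynomial of degree at most three divided by a nonvanishing function. This gives at most four monotone pieces. On each side of the overlap the ratio can be taken constant.

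For the Laplace law the log ratio has three linear pieces. For the logistic law its derivative has the sign of a linear combination of four exponentials, which changes sign at most three times. ∎

### 5.3 Anytime false-alarm control

The score class in (2) is infinite-dimensional. The next two results show that maximizing over it costs only $O(k\log N)$.

**Lemma 3.** Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. Let $M$ be the supremum of $\sum_i\{\log y_i-(y_i-1)\xi_i\}$ over positive nonincreasing sequences $y$. Then $Ee^{M/2}\le3n^2$. By reversal, the same holds for nondecreasing sequences.

*Proof.* The faces of the greatest convex minorant of the partial sums split the indices into blocks with increasing means. Within a block of size $p$ and mean $\bar\xi$, the partial sums of $\xi_i-\bar\xi$ are nonnegative. Summation by parts gives $\sum y_i(\xi_i-\bar\xi)\ge0$ on the block. Its contribution to $M$ is therefore at most $Y=p(\bar\xi-1-\log\bar\xi)$.

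For a fixed block, Chernoff's bound gives $P(Y>x)\le2e^{-x}$, so $Ee^{Y/2}\le3$.

Now sum over the possible block sizes $p_1,\dots,p_r$. Almost surely exactly one cyclic shift of a block has nonnegative centred partial sums, and shifts do not change its mean. This condition thus contributes a factor $1/p_i$ for each block. Symmetrizing over the order of the blocks replaces the condition of increasing means by $1/r!$. Hence

$$Ee^{M/2}\le\sum_r\frac1{r!}\sum_{p_1+\dots+p_r=n}\prod_i\frac3{p_i}=[z^n](1-z)^{-3}=\binom{n+2}2\le3n^2.\qquad∎$$

**Proposition 1.** If the inlier law is $F$ throughout $I=(s,s+n]$ and $N\ge\max(n,2)$, then

$$E\big[e^{\Lambda_{k,N}(I,F)/2}\mid\mathcal G_s\big]\le(eN)^{9k}.$$

*Proof.* Put $v(*)=\sup v$, so that $v(X_i)\le v(W_i)$. Represent $W_i=\zeta(U_i)$ with independent uniform $U_i$. Here $\zeta(u)=F^{-1}(u/(1-\varepsilon))$ for $u<1-\varepsilon$, and $\zeta(u)=*$ otherwise. Then $y=v\circ\zeta$ has order $K=k+1$ on $(0,1)$, and $\int y=\overline Fv$.

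The monotone pieces of $y$ split the ordered $U_i$ into at most $K$ runs. In each run, discard the end point at which $y$ is largest. Pair every other point with the adjacent spacing on the side of the discarded point. On that spacing $y$ is at least its value at the point. No spacing is used twice, and at most $K+1$ of the $n+1$ spacings $D_i$ are unused. Therefore

$$\Lambda_{k,N}(I,F)\le\bar\Lambda:=K\log N+n+\max\sup_y\sum_{\rm used}(\log y_i-ny_iD_i).$$

The maximum is over at most $2^Kn^{K-1}$ choices of runs and directions, and $y$ is monotone along each run.

Write $D_i=\xi_i/\Sigma$, where $\Sigma$ is the sum of $n+1$ standard exponentials $\xi_i$ and is independent of $(D_i)$. Since $n!\le e\sqrt n(n/e)^n$,

$$P(n-1\le\Sigma\le n)\ge\frac{e^{-n}}{n!}\int_{n-1}^nx^n\,dx\ge\frac1{9\sqrt n}.$$

On this event $nD_i\ge\xi_i$ and $n\le1+\Sigma$, so

$$\bar\Lambda\le K\log N+1+\max\Big[\sup_y\sum_{\rm used}\{\log y_i-(y_i-1)\xi_i\}+\sum_{\rm unused}\xi_i\Big].$$

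Independence, Lemma 3 and $Ee^{\xi_i/2}=2$ give

$$Ee^{\bar\Lambda/2}\le9\sqrt n\cdot2^Kn^{K-1}\cdot e^{1/2}N^{K/2}(3n^2)^K2^{K+1}\le30\cdot12^KN^{7K/2}\le(eN)^{9k}.\qquad∎$$

**Theorem 1 (false alarms).** In each of (K), (P) and (U), and for every $\alpha\in(0,1)$, $P(\hat t<\infty)\le\alpha$ under $H_0$. Under $H_1$, $P(\hat t\le\tau)\le\alpha$.

*Proof.* An alarm requires deletion of the true baseline. Condition on $\mathcal G_s$ and apply Markov's inequality with Proposition 1. For a window without a change, the true baseline satisfies (4) with probability at most $\alpha E[w_s](eN)^{-3k}$. Sum over $s$ using (3), then over the at most $N$ window lengths, and then over $k$ and $N$. The total is at most $\alpha\sum_{N\ge2}2N(eN)^{-3}<\alpha$. ∎

### 5.4 Least favourable laws for known and unknown baselines

We first recall Huber's pair [2]. Let $f_1$ and $f_0=1-f_1$ be densities with respect to $F_0+F_1$. If $\mathcal N(F_0)$ and $\mathcal N(F_1)$ are disjoint, then $(1-\varepsilon)\int\max(f_0,f_1)>1$. By continuity there are constants $\varepsilon\le c_-<1<c_+\le1/\varepsilon$ for which

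$$r_0=(1-\varepsilon)\max(f_0,f_1/c_+),\qquad r_1=(1-\varepsilon)\max(f_1,c_-f_0)$$

are probability densities. They define laws $R_i\in\mathcal N(F_i)$.

The ratio $\ell=r_1/r_0$ is $f_1/f_0$ clipped to $[c_-,c_+]$, so it has order $k$ when the pair does. The contaminating mass of $R_0$ lies on $\{\ell=c_+\}$, and that of $R_1$ lies on $\{\ell=c_-\}$. Hence

$$\overline F_0v=R_0v\ \text{ if $v$ is maximal on }\{\ell=c_+\},\qquad\overline F_1v=R_1v\ \text{ if $v$ is maximal on }\{\ell=c_-\}.\tag{5}$$

Two laws $Q_0,Q_1$ with $\mathrm{TV}(Q_0,Q_1)\le\varepsilon$ lie in a common $\mathcal N(F)$: take $F$ proportional to their minimum. Model (U) must therefore tolerate every such switch.

**Lemma 4.** Suppose $\mathrm{TV}(R_0,R_1)>\varepsilon$ and $0<\pi<1$. There are laws $Q_0,Q_1$ with $\mathrm{TV}(Q_0,Q_1)=\varepsilon$ whose ratios $u_i=dR_i/dQ_i$ satisfy the following.

- $u_0$ is a nonincreasing function of $\ell$, and $0<u_0\le1/(1-\pi)$.
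- $u_1$ is a nondecreasing function of $\ell$, and $0<u_1\le1/\pi$.
- $(1-\pi)\overline Fu_0+\pi\overline Fu_1=1$ for every law $F$.

*Proof.* For $D\in[1,2]$ and $b>0$ put

$$p(b)=\frac{\pi b}{1-\pi+\pi b},\qquad U_0(b)=\frac{1-p(b)}{(1-\pi)D},\qquad U_1(b)=\frac{p(b)}{\pi D}=bU_0(b).$$

Choose $b_-<1<b_+$ to solve

$$\int(r_1-b_+r_0)_+=\varepsilon U_1(b_+),\qquad\int(r_0-r_1/b_-)_+=\varepsilon U_0(b_-).$$

At $b_\pm=1$ the left sides exceed the right sides. As $b_\pm$ moves to $c_\pm$, the left sides decrease continuously to zero and the right sides increase strictly. The solutions are thus unique, lie in $(c_-,c_+)$ and depend continuously on $D$. By the intermediate value theorem we may fix $D$ so that $D=1+\varepsilon\{p(b_+)-p(b_-)\}$.

Let $z$ be $\ell$ clipped to $[b_-,b_+]$, and set $u_i=U_i(z)$ and $q_i=r_i/u_i$. Then $q_1-q_0=(r_1-zr_0)/U_1(z)$. Its positive part has mass $\varepsilon$ and lies on $\{z=b_+\}$. Its negative part has mass $\varepsilon$ and lies on $\{z=b_-\}$. Consequently

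$$D=D\int\{(1-\pi)r_0+\pi r_1\}=\int\{q_0+p(z)(q_1-q_0)\}=\int q_0+D-1.$$

So $q_0$ and $q_1$ are probability densities at distance $\varepsilon$.

Finally, $(1-\pi)u_0+\pi u_1=1/D$, while $(1-\pi)\sup u_0+\pi\sup u_1=\{1+p(b_+)-p(b_-)\}/D$. The choice of $D$ gives the last assertion. ∎

### 5.5 High-probability detection delay

Assumption A is in force in Sections 5.5 and 5.6.

Let $0<a\le\alpha$. Call $(m,h)$ **$a$-sufficient for $\mathcal F$** if the following holds. For every $F\in\mathcal F$, all $Q_0,Q_1\in\mathcal N(F)$ and all $P_i\in\mathcal N(F_i)$, some randomized test of $Q_0^m\times Q_1^h$ against $P_0^m\times P_1^h$ has size at most $a$ and miss probability at most $2\alpha$. The test may depend on all these laws.

In (K) we take $m=0$. In (P) and (U) we take $a=\alpha$, and sufficiency then forces $m\ge1$. Put

$$L=\log\frac1a,\qquad\lambda=\frac{\log\alpha}{\log(a\alpha)}\le\frac12,\qquad\Gamma(x,a)=k\Big\{1+\frac{\log(kx)}{\log(1/a)}\Big\}.$$

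Note that $\lambda L\ge\frac12\log(1/\alpha)$.

**Lemma 5.** If a test of $Q$ against $R$ has size at most $1.5a$ and miss probability at most $2.5\alpha$, then $\int(dR)^{1-\lambda}(dQ)^\lambda\le e^{-\lambda L/14}$.

*Proof.* Split the integral according to the test's decision. Hölder's inequality bounds it by $(1.5a)^\lambda+(2.5\alpha)^{1-\lambda}\le4e^{-\lambda L}$. Moreover $\log4\le\frac{13}{28}\log20\le\frac{13}{14}\lambda L$. ∎

**Proposition 2 (detection after a time of large weight).** For every $c\ge1$ there is $C_0$, depending only on $c$, with the following property. Let $(m,h)$ be $a$-sufficient, let $x\ge h$, and put $\kappa(x)=\lceil C_0\Gamma(x,a)\rceil$. If $m\ge1$, assume $\tau\ge m\kappa(mx)$. Then every bounded stopping time $\sigma\ge\tau$ satisfies

$$P\big\{w_\sigma\ge(kx/a)^{-ck},\ \hat t>\sigma+\kappa(x)h\big\}\le\alpha/2 .$$

*Proof.* Write $\kappa=\kappa(x)$ and $I_1=(\sigma,\sigma+\kappa h]$. We have $\kappa\le2C_0(kx/a)^2$ and $\kappa L\ge C_0k\log(kx/a)$. Suppose a window starts at 0 or at a time of weight at least $(kx/a)^{-ck}$, and $N$ is at most a fixed power of $\kappa kx/a$. For large $C_0$ its threshold in (4) is then at most $\kappa L/1000$. All windows below are of this kind, except that $mx$ replaces $x$ for the reference window in (P).

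We also use one perturbation. Raising the envelope to $\max\{\varepsilon,a/(4n)\}$ on $n$ observations increases each attainable error by at most $a/4$. Indeed, each newly allowed law is within total variation $a/(4n)$ of a previously allowed one. Also, $\overline Fv$ is nondecreasing in the envelope.

*Model (K).* The neighbourhoods at envelope $\max\{\varepsilon,a/(4h)\}$ are disjoint, because the two errors sum to less than one. Let $\ell$ be Huber's ratio at this envelope. Then $\ell\le4h/a$ and $\overline F_0\ell\le1$. By (5) and Lemma 5, $(\overline F_1\ell^{-\lambda})^h\le e^{-\lambda L/14}$.

With $N=\lceil4\kappa h/a\rceil$ we have $\Lambda_{k,N}(I_1,F_0)\ge\sum_{I_1}\log\ell(X_i)$. By Lemma 1 and Markov's inequality, this sum is at most $\kappa L/1000$ with probability at most $\exp(\kappa\lambda L/1000-\kappa\lambda L/14)\le\alpha/2$.

*Model (P).* Here $\lambda=1/2$. Let $I_0=(0,m\kappa(mx)]$. Put $\varepsilon_0=\max\{\varepsilon,\alpha/(4m)\}$ and $\varepsilon_1=\max\{\varepsilon,\alpha/(4h)\}$.

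Fix $F\in\mathcal F$. Let $\ell_i$ be Huber's ratio for $(F,F_i)$ at envelope $\varepsilon_i$, and let $\rho_i$ be the Hellinger affinity of that least favourable pair. Take $\ell_i=\rho_i=1$ if the neighbourhoods meet. Lemma 5 gives $\rho_0^m\rho_1^h\le e^{-L/28}$, so one of the two factors is at most $e^{-L/56}$.

Both $\ell_i$ and $\ell_i^{-1/2}/\rho_i$ have order $k$ and are bounded by $1/\varepsilon_i$. By (5), $\overline F\ell_i\le1$ and $\overline F_i(\ell_i^{-1/2}/\rho_i)\le1$. Inserting the two functions in (2), with $N_i=\lceil4|I_i|/\alpha\rceil$, gives

$$\Lambda_{k,N_i}(I_i,F)\ge2|I_i|\log(1/\rho_i)-2\Lambda_{k,N_i}(I_i,F_i).$$

The last term does not involve $F$. By Proposition 1, with probability at least $1-\alpha/2$,

$$\Lambda_{k,N_i}(I_i,F_i)\le2\log(4/\alpha)+18k\log(eN_i),\qquad i=0,1.$$

These bounds are below the respective thresholds. Put $\kappa_0=\kappa(mx)$ and $\kappa_1=\kappa$. On this event, every $F$ has an index $i$ with $\Lambda_{k,N_i}(I_i,F)\ge\kappa_iL(1/28-2/1000)$, which exceeds $\kappa_iL/1000$. All candidates are therefore deleted.

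*Model (U).* Sufficiency implies that Huber's pair exists and that $\mathrm{TV}(R_0,R_1)>\varepsilon$. Put $\gamma=\alpha/(2h)$ and $m'=\min\{m,\lceil2\gamma^{-2}L\rceil\}$. Apply Lemma 4 with $\pi=h/(m'+h)$.

We claim that some test of $Q_0^{m'}\times Q_1^h$ against $R_0^{m'}\times R_1^h$ has errors at most $(1.5\alpha,2\alpha)$. This is the hypothesis if $m'=m$. Otherwise there are two cases.

- If $\mathrm{TV}(Q_0,R_0)\ge\gamma$, threshold the frequency of a separating set among the first $m'$ observations. By Hoeffding's inequality both errors are at most $e^{-m'\gamma^2/2}\le\alpha$.
- If $\mathrm{TV}(Q_0,R_0)<\gamma$, some mixture $Q$ of $Q_1$ and $R_0$ has $\mathrm{TV}(Q,R_0)\le\varepsilon$ and $\mathrm{TV}(Q,Q_1)\le\gamma$. Use the test of $R_0^m\times Q^h$ against $R_0^m\times R_1^h$, with its first $m$ inputs simulated. Its size increases by at most $h\gamma=\alpha/2$.

Let $I_0=(0,\kappa m']$, $N=\kappa(m'+h)$ and $Z=\sum_{I_0}\log u_0(X_i)+\sum_{I_1}\log u_1(X_i)$. Lemma 4 gives

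$$\Lambda_{k,N}(I_0,F)+\Lambda_{k,N}(I_1,F)\ge Z\quad\text{for every }F.$$

By Lemma 1, (5) and Lemma 5, $Ee^{-Z/2}\le e^{-\kappa L/28}$. A candidate can survive only if $Z\le\kappa L/500$, and this has probability at most $\alpha/2$. ∎

The default weight costs order $\log\tau$ in (4). The next result shows that the watches remove this cost. The extra wait is proportional to the sample size needed with a *known* baseline.

**Proposition 3 (a time of large weight arrives early).** Let $(0,n)$ be $a$-sufficient for $\{F_0\}$, where $a\le\min(\alpha,\tau^{-1/4})$. With probability at least $1-\alpha/2$, some $s\in[\tau,\tau+Cn]$ has $w_s\ge\{kn/(\varepsilon\alpha)\}^{-Ck}$.

*Proof.* Put $n'=C_1n$ for a large integer $C_1$, and $\gamma=\varepsilon^2/(4kn')$. Choose a power of two $g$, at most a fixed power of $kn/(\varepsilon\alpha)$, such that

$$g\ge\max(n',1/\varepsilon),\qquad2e^{-g\gamma^2/2}\le\alpha^2.$$

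If $\tau<g$, the default weight at $s=\tau$ suffices. Assume $\tau\ge g$.

The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that the empirical distribution function of $g$ i.i.d. points has uniform error above $x$ with probability at most $2e^{-2gx^2}$. Apply it to $W_1,\dots,W_g$, placing $*$ at $+\infty$. With probability at least $1-\alpha^2$, both of the following hold.

- The fraction of the $W_i$ in any interval $J$ is within $\gamma$ of $(1-\varepsilon)F_0(J)$.
- The fraction equal to $*$ is at most $\varepsilon+\gamma$.

Condition on $\mathcal G_g$ and work on this event. Let $\psi=\log\ell$ and

$$\Phi(\chi)=-\log R_1e^{-\lambda\chi}-\lambda\log R_0e^\chi,\qquad\Phi_0=\Phi(\psi).$$

Lemma 5 gives $\Phi_0\ge\lambda L/(14n)$. Steps 1 and 2 construct a function $\psi'$ that is maximal on $\{\ell=c_+\}$, is minimal on $\{\ell=c_-\}$, and satisfies

$$|\psi'|\le\log(1/\varepsilon),\qquad\Phi(\psi')\ge\Phi_0/312.\tag{6}$$

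*Step 1: the case $\Phi_0\ge12$.* Let $t=\Phi_0/(2\lambda)$. Markov's inequality gives $R_1(\psi\le t)\le e^{-\Phi_0/2}$ and $R_0(\psi>t)\le e^{-t}$. In particular $t<\log c_+$. Choose $y\in E_g\cap[t/2,t]$ and set $\psi'=y1\{\psi>t\}$.

Then $R_0e^{\psi'}\le2$ and $R_1e^{-\lambda\psi'}\le2e^{-\Phi_0/4}$, so $\Phi(\psi')\ge\Phi_0/8$. This function is constant on each of at most $2k$ intervals.

*Step 2: the case $\Phi_0<12$.* Let $\psi^\circ$ be $\psi$ rounded towards zero in $E_g$. Split each monotone piece of $\ell$ into the parts where $\ell=c_+$, $1\le\ell<c_+$, $c_-<\ell<1$ and $\ell=c_-$. This gives at most $4k$ intervals. Call those of the second and third kinds positive and negative *branches*.

Off the branches, put $\psi'=\psi^\circ$. On a branch, rank those of $X_1,\dots,X_g$ that lie in it, starting from the end where $|\psi|$ is largest. Let $\psi'(x)$ be the value of $\psi^\circ$ at the first observation at or beyond $x$ whose rank is a power of two. Let it be zero if there is none. Thus $\psi'$ lies between $0$ and $\psi^\circ$.

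We claim that, for every $y>0$,

$$R_1(\psi^\circ\ge y)\le3R_1(\psi'\ge y),\qquad R_0(\psi^\circ\le-y)\le3R_0(\psi'\le-y).\tag{7}$$

On a branch $J$, let $A=\{|\psi^\circ|\ge y\}$ and $A'=\{|\psi'|\ge y\}$. These are nested initial segments, and $A'$ contains at least half of the observations in $A$. Let $e_J$ be the fraction of indices $i\le g$ with $W_i=*$ and $X_i\in J$. Since $R_0=(1-\varepsilon)F_0$ on $J$,

$$R_0(A\setminus A')\le R_0(A')+e_J+2\gamma.$$

Over the branches of one sign, the terms $e_J+2\gamma$ sum to at most $2\varepsilon$. Moreover $R_0(\ell=c_-)\ge R_1(\ell=c_-)\ge\varepsilon$. The set $\{\ell=c_-\}$ lies in $\{\psi'\le-y\}$ unless $\{\psi^\circ\le-y\}$ is empty. Summing over negative branches proves the second inequality in (7).

On a positive branch, $\ell$ is no larger on $A\setminus A'$ than on $A'$. Hence $R_1(A\setminus A')\le R_1(A')+c_+(e_J+2\gamma)$. Since $R_1(\ell=c_+)\ge c_+\varepsilon$, the first inequality follows in the same way.

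For $\theta\in\{\lambda,1-\lambda\}$ and $y\ge0$, put $H_\theta(y)=1-e^{-\theta y}-\theta(1-e^{-y})$. The ratio $H_\theta'(y)/y=\theta\int_\theta^1e^{-ty}dt$ is positive, decreasing and at most $\lambda$. So $H_\theta$ is increasing, $H_\theta(2y)\le4H_\theta(y)$, and $H_\theta(y)\le\lambda y^2/2$. Define

$$\Psi(\chi)=R_1H_\lambda(\chi_+)+R_0H_{1-\lambda}(\chi_-).$$

If $\chi$ lies between $0$ and $\psi$, then

$$\Phi(\chi)\ge\int\big\{e^\psi(1-e^{-\lambda\chi})-\lambda(e^\chi-1)\big\}dR_0\ge\Psi(\chi).$$

The first inequality uses $-\log x\ge1-x$. The second holds pointwise and is an equality at $\chi=\psi$. Thus $\Psi(\psi)=1-e^{-\Phi_0}\ge\Phi_0/13$. Integrating (7) against $H_\theta'$ and using the rounding gives

$$\Phi(\psi')\ge\frac{\Psi(\psi^\circ)}3\ge\frac{\Psi(\psi)-\lambda g^{-2}}{12}\ge\frac{\Phi_0}{312}.$$

The last step uses $\Phi_0\ge\lambda/(5n)$ and $g^2\ge130n$. This proves (6).

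*Step 3: the watch.* Consider the open cells that contain an end point of one of the intervals used above. There are at most $4k$ of them. Raise $\psi'$ to its maximum on these cells. The result $\chi\ge\psi'$ is a $(g,k)$-sketch.

Each altered cell contains none of $X_1,\dots,X_g$, so its $(1-\varepsilon)F_0$-mass is at most $\gamma$. By (5) and (6),

$$\log\overline F_0e^\chi\le\log R_0e^{\psi'}+4k\gamma/\varepsilon^2=\log R_0e^{\psi'}+1/n'.$$

Set $z=\lceil n'\log\overline F_0e^\chi+6L\rceil$. By Lemma 1, the probability that the sum of $\chi$ reaches $z$ on some window of length $n'$ inside $(g,\tau]$ is at most $\tau e^{-6L}\le\alpha^2$. The sum over $(\tau,\tau+n']$ stays below $z$ with probability at most

$$e^{\lambda z}(R_1e^{-\lambda\psi'})^{n'}\le\exp\{7\lambda L-n'\Phi(\psi')\}\le e^{-4\lambda L}\le\alpha^2,$$

provided $C_1$ is large.

This last probability is below one, so $z\le n'\max\chi$. Clearly $z\ge n'\min\chi$. Thus $|z|\le g^2$, and $(\chi,n',z)$ is a watch. It has weight $g^{-140k}$ and fires in $(\tau,\tau+n']$, outside events of total probability at most $3\alpha^2\le\alpha/2$. ∎

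**Theorem 2 (sufficient detection window).** Under Assumption A, let $(m,h)$ be $a$-sufficient for $\mathcal F$, with $m=0$ in (K) and $a=\alpha$ in (P) and (U).

(a) If $\tau\ge Cm\Gamma(\tau+h,a)$, then
$$P\{\hat t\le\tau+Ch\Gamma(\tau+h,a)\}\ge1-\alpha .$$

(b) In (P) and (U), suppose also that $(0,n)$ is $\min(\alpha,\tau^{-1/4})$-sufficient for $\{F_0\}$. Put $x=(n+h)/\varepsilon$. If $\tau\ge Cm\Gamma(mx,\alpha)$, then
$$P\{\hat t\le\tau+Cn+Ch\Gamma(x,\alpha)\}\ge1-\alpha .$$

*Proof.* For (a), apply Proposition 2 with $\sigma=\tau$ and $x=\tau+h$. The default weight is large enough, and $\Gamma(mx,a)\le2\Gamma(x,a)$ when $1\le m\le\tau$.

For (b), let $\sigma$ be the first $s\ge\tau$ with the weight promised by Proposition 3, truncated at $\tau+Cn$. Apply Proposition 2 and add the two failure probabilities. ∎

### 5.6 Comparison with the best possible detector

**Theorem 3 (oracle delay bound).** Under Assumption A, suppose $d=d^*(\tau)<\infty$.

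(a) In model (K), with $a^*=\alpha/(\lfloor\tau/d\rfloor+1)$,
$$\hat d(\tau)\le C\,\Gamma(d,a^*)\,d^*(\tau).$$

(b) In models (P) and (U), with $\tau_1=\lceil C_2\tau\,\Gamma(\tau+d,\alpha)\rceil$,
$$\hat d(\tau_1)\le C\,\Gamma\big(\min\{\tau+d,\ d/\varepsilon\},\alpha\big)\,d^*(\tau).$$

The constants are absolute. For the location–scale changes of Lemma 2, the factor in (a) is bounded by an absolute constant when $d\le\sqrt{\tau/\alpha}$. The same holds in (b) when $\alpha\le\varepsilon/d$ or $\alpha\le1/(\tau+d)$.

*Proof.* Let $T$ satisfy (1). Fix $Q\in\mathcal N(F_0)$ and $P_1\in\mathcal N(F_1)$. Put $\tau'_j=\tau+jd$ for $0\le j\le\lfloor\tau/d\rfloor$. The windows $(\tau'_j,\tau'_j+d]$ are disjoint. Under i.i.d. sampling from $Q$, one of them therefore contains $T$ with probability at most $a^*$.

To test $Q^d$ against $P_1^d$, simulate $\tau'_j$ observations from $Q$, append the data, and reject if $T$ falls in that window. The size is at most $a^*$. A miss requires an early or a late alarm, so it has probability at most $2\alpha$. Hence $(0,d)$ is $a^*$-sufficient for $\{F_0\}$, in all three models.

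Part (a) follows from Theorem 2(a), because $2\tau+d\le d/a^*$ gives $\Gamma(2\tau+d,a^*)\le2\Gamma(d,a^*)$.

For (b), the test $1\{T\le\tau+d\}$ shows that $(\tau,d)$ is $\alpha$-sufficient for $\mathcal F$. Let the change occur at $\tau'\in[\tau_1,2\tau_1]$. Then

$$\Gamma(\tau'+d,\alpha)\le\{3+\log(5C_2)\}\,\Gamma(\tau+d,\alpha).$$

For large $C_2$, Theorem 2(a) thus applies and gives delay at most $C\Gamma(\tau+d,\alpha)d$. For any absolute constant $C_3$, this proves (b) when $\tau\le\{kd/(\varepsilon\alpha)\}^{C_3}$.

In the opposite case, for large $C_3$ we have $\tau'\le\tau^2$ and $2d/\varepsilon\le\sqrt\tau$. Then $a^*\le d/\tau\le(\tau')^{-1/4}$, and $\Gamma(2\tau d/\varepsilon,\alpha)\le2\Gamma(\tau+d,\alpha)$. Theorem 2(b) applies with $m=\tau$ and $n=h=d$. It gives delay at most $C\Gamma(d/\varepsilon,\alpha)d$.

For the final assertions take $k=6$, and note that $d\le\sqrt{\tau/\alpha}$ implies $1/a^*\ge d$. ∎

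**Theorem 4 (the factor is needed).** Let $\alpha\le0.05$, let $M\ge1/\alpha$ be an integer, and put $\varepsilon=1/(20M)$. In each of (K) and (U) there are a time $\tau$ and $M$ pairs of order 2 with the following properties.

1. The factors in Theorem 3 are at most $C\log M/\log(1/\alpha)$.
2. At every change time, every detector with false-alarm probability at most $\alpha$ needs, for one of the pairs, a delay of at least $C^{-1}d^*(\tau)\log M/\log(1/\alpha)$ to detect with probability $1-\alpha$.

*Proof.* Let $F_0$ be uniform on $(0,1]$ and $J_j=((j-1)/M,j/M]$. Let the $j$th post-change law have density $1-1/M+1_{J_j}$. Take $\tau=\lceil C_4M\log(1/\alpha)\rceil$.

An oracle can alarm at time $3\tau$ if the frequency of $J_j$ is at most $1.2/M$ on $(0,\tau]$ and at least $1.7/M$ on $(2\tau,3\tau]$. Under $H_1$, the probability of $J_j$ is at most $1.05/M$ before the change and at least $1.9/M$ after it. Under $H_0$, it is either always at least $1.4/M$ or always at most $1.45/M$. For large $C_4$, Chernoff's bounds give (1) with $d=2\tau$. Thus $d^*(\tau)\le2\tau$, which proves the first property.

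For the second property use uncontaminated data. Let $Z$ be the likelihood ratio of the uniform mixture of the $M$ alternatives, based on $d$ post-change observations. The functions $1_{J_j}-1/M$ have squared norms at most $1/M$ and negative pairwise inner products. Under the null, therefore, $EZ^2\le1+e^{d/M}/M\le2$ whenever $d\le M\log M$.

By the Cauchy–Schwarz inequality, the average probability of an alarm by that time is at most $\sqrt{2\alpha}<1-\alpha$. Some pair thus needs a delay above $M\log M$, whereas $d^*(\tau)\le CM\log(1/\alpha)$. ∎

## 6. Worked Comparisons

### 6.1 Recovery of the earlier window

The following bound holds in model (K) and needs no shape assumption. Let $A$ be an interval or the complement of one, and suppose

$$\Delta=(1-\varepsilon)\{F_1(A)-F_0(A)\}-\varepsilon>0.$$

Put $p=(1-\varepsilon)F_0(A)+\varepsilon$ and $v=1+\frac\Delta4(1_A-p)$. Then $v$ has order 2 and $\overline F_0v\le1$.

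By Lemma 1 and Hoeffding's inequality, the frequency of $A$ in $h$ post-change observations exceeds $p+\Delta/2$ with probability at least $1-e^{-h\Delta^2/2}$. On that event, $\log(1+x)\ge x-x^2$ gives $\Lambda\ge h\Delta^2/16$. For $\alpha\le0.05$ and any $\beta\in(0,1)$, the delay is therefore at most

$$C\Delta^{-2}\log\{\tau/(\alpha\beta\Delta)\}$$

with probability at least $1-\beta$.

The scores in [1] lie in $[-1,1]$ and have level sets of this form. Some level set therefore has $F_1(A)-F_0(A)\ge q/2$, that is, $\Delta\ge\eta/2$. Theorem 3 of [1] is thus recovered up to an absolute constant. Model (K) uses the whole law $F_0$, whereas [1] uses its symmetry and calibration constants.

### 6.2 A change outside the earlier range

Take the scale change from $N(0,1)$ to $N(0,1.6^2)$ at $\varepsilon=0.15$, one of the designs in [1]. The best score on the grid used there has $q\approx0.30$. Hence $\eta=0$, and the earlier theorem gives no window. The set $A=\{|x|>1.242\}$ has $\Delta\approx0.04$, so Section 6.1 gives a finite window with a known baseline.

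### 6.3 A polynomial gain

Shift the uniform law on $(0,1)$ by $\delta\le1$, with $\varepsilon\le\delta/4$. Since $q\le2\delta$, the window in [1] is at least of order $\delta^{-2}\log(\tau/\alpha)$.

The set $(1,1+\delta)$ has probability at most $\delta/4$ before the change and at least $3\delta/4$ after it. By Chernoff's bounds, $(0,h)$ is $(\alpha/\tau)$-sufficient with $h=\lceil C\delta^{-1}\log(\tau/\alpha)\rceil$. In model (K), Theorem 2(a) gives delay $O(\delta^{-1}\log\{\tau/(\alpha\delta)\})$.

## 7. Discussion

Two facts drive the comparison with the oracle. Clipping preserves the number of monotone pieces of a likelihood ratio, so the score class contains the least favourable ratio at every contamination level. Searching the whole class costs only $O(k\log N)$, which is typically no more than the cost of searching over change times.

The results have limits.

- The constants are large and have not been optimized. No efficient implementation or small-sample numerical advantage is claimed.
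- In (P) and (U), Theorem 3 gives the monitor a logarithmically longer pre-change period than the oracle.
- The pairs in Theorem 4 are not location–scale changes. A smaller factor may be possible within a particular family, and optimal dependence on $k$ is not claimed.
- Multivariate observations and dependent inliers are not treated.

## 8. Conclusion

For piecewise monotone likelihood ratios, one monitor comes within an explicit finite-sample factor of the best robust detector for each change. It tolerates history-adaptive contamination and needs neither symmetry nor moments. With a known baseline and a standard location–scale family, the factor is an absolute constant whenever the oracle delay is at most $\sqrt{\tau/\alpha}$, however close the change is to being masked.

## Novelty Statement

The contribution is the oracle delay bound under Huber contamination in Theorem 3, together with the monitor that attains it and the converse in Theorem 4. Huber's pair, the convex-minorant decomposition, geometric blocking and the elimination of candidate baselines are earlier ideas, credited in Section 2.

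## Reproducibility Statement

No simulations or data sets were used. The decimals in Section 6.2 are rounded normal integrals.
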